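# A SHARP THRESHOLD FOR THE NONCONVEX SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*We study the split feasibility problem in real Hilbert spaces with a convex set $C$, an $r$-prox-regular set $Q$ and solution set $\Omega$, under the local error bound $\|A\|^2\operatorname{dist}(x,\Omega)^2\le 2\kappa r\operatorname{dist}(Ax,Q)$ for $x\in C$. We show that $\kappa=1$ is an exact worst-case threshold. For $\kappa<1$, an inertial algorithm that uses neither $\|A\|$ nor $\kappa$ converges locally and strongly, and its distance to $\Omega$ is $O(1/((1-\kappa)n))$. In infinite dimension and for $1/2\le\kappa<1$, this order is optimal among deterministic algorithms. At $\kappa=1$, every deterministic algorithm can be arbitrarily slow in infinite dimension. For $\kappa>1$, even randomized algorithms need a number of projections exponential in the dimension. Without an error bound, every deterministic algorithm fails to converge locally, even weakly, on some infinite-dimensional problem in which $Q$ is the unit sphere and the solution is unique.*

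**Keywords:** Split feasibility problem, prox-regular set, error bound, inertial method, strong convergence, oracle complexity.

**MSC2020:** 47J25, 49J52, 65J15, 90C26, 90C60

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ closed sets, and $A:H_1\to H_2$ a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [5] is to

$$\text{find } x^*\in C \text{ such that } Ax^*\in Q. \tag{1.1}$$

We denote its solution set by $\Omega$. For convex sets the basic method is the CQ algorithm of Byrne [4],

$$x_{n+1}=P_C\big(x_n-\mu A^*(I-P_Q)Ax_n\big). \tag{1.2}$$

López et al. [12] showed how to choose the step without knowing $\|A\|$.

Moudafi and Thakur [13] replaced the projections by proximal mappings and also considered the nonconvex problem

$$0\in\partial f(x^*),\qquad 0\in\partial_Pg(Ax^*), \tag{1.3}$$

where $f$ is convex, $g$ is prox-regular and $\partial_P$ is the proximal subdifferential. For indicator functions, (1.3) is (1.1) with $C$ convex and $Q$ prox-regular. Shehu and Ogbuisi [20] continued this study. Kumar, Thakur, Turcanu and Sharma [9] added an inertial term, a viscosity term and a fixed point constraint $x^*\in F(T)$, and asserted strong convergence from starting points near a solution [9, Theorem 5.1].

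Two questions lie behind these works. When can the nonconvex problem be solved locally? And how much can inertia speed up the solution?

Several sufficient conditions are known in finite dimension. Lewis, Luke and Malick [10] and Hesse and Luke [7] obtain linear convergence of projection methods under transversality or linear regularity. Noll and Rondepierre [16] allow tangential intersections under an angle condition of Łojasiewicz type. Chen, Pong, Tan and Zeng [6] treat (1.1) through the Kurdyka–Łojasiewicz property. For weakly convex and paraconvex minimization, growth that dominates the negative curvature is known to give convergence [11, 18]. Su, Zhang and Zhao [21] compute critical points of smooth functions under uniform nondegeneracy.

In this paper we determine what any algorithm can achieve under an error bound. Let $Q$ be $r$-prox-regular, let $\bar x\in\Omega$, and consider the condition

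$$\|A\|^2\operatorname{dist}(x,\Omega)^2\le 2\kappa r\operatorname{dist}(Ax,Q)\qquad\text{for } x\in C,\ \|x-\bar x\|\le R. \tag{1.4}$$

This is a Hölder error bound of exponent $1/2$, so it permits tangential contact. We call it *global* if $R=\infty$. Our results are the following.

- **$\kappa<1$.** A restarted inertial form of (1.2) converges locally and strongly, with distance to $\Omega$ of order $1/((1-\kappa)n)$ (Theorem 3.1). In infinite dimension and for $\kappa\ge1/2$, no deterministic algorithm has a better order in $n$ or in $1-\kappa$ (Theorem 3.2).
- **$\kappa=1$.** In infinite dimension no deterministic algorithm has any guaranteed rate (Theorem 4.1), although convergence remains possible in separable spaces (Remark 4.1).
- **$\kappa>1$.** The cost is exponential in the dimension, also for randomized algorithms (Theorem 4.2).
- **No error bound.** In infinite dimension no deterministic algorithm is locally weakly convergent, even if $A=I$, $Q$ is the unit sphere and the solution is unique (Theorem 5.1). Without the uniqueness claim, this extends to Borel randomized algorithms in separable spaces (Theorem 5.2).

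The negative statements are worst-case results, in which the instance may depend on the algorithm. They apply to (1.3), and they show that the conclusion of [9, Theorem 5.1] cannot hold under prox-regularity alone (Corollary 5.1). The positive result concerns (1.1), without a fixed point constraint.

Our algorithm uses Nesterov's extrapolation [15] and restarting, whose effect under Hölder growth is well understood for convex problems [19]. Its analysis adapts the difference inequality of Alvarez and Attouch [1]. The lower bounds use the resisting oracles of Nemirovski and Yudin [14]. Diagonal arguments against all convergent algorithms also occur in computational spectral theory [3].

## 2. Preliminaries

We write $P_C$ for the metric projection. If $C$ is closed and convex, then $p=P_Cy$ if and only if $p\in C$ and $\langle y-p,z-p\rangle\le0$ for all $z\in C$.

**Definition 2.1** (see [17]). A closed set $Q$ is *$r$-prox-regular*, $0<r<\infty$, if every $y$ with $d:=\operatorname{dist}(y,Q)<r$ has a unique nearest point $p=P_Qy$, and

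$$\langle y-p,q-p\rangle\le\frac{d}{2r}\|q-p\|^2\qquad\forall q\in Q. \tag{2.1}$$

Expanding $\|(q-p)-(y-p)\|^2$ and using (2.1) gives

$$\Big(1-\frac dr\Big)\|q-p\|^2\le\|q-y\|^2\qquad\forall q\in Q. \tag{2.2}$$

**Lemma 2.1.** *Let $V\ne\{0\}$ be a closed subspace and $Q=\{q\in V:\|q\|=r\}$. Then $Q$ is $r$-prox-regular, and*

$$\operatorname{dist}(y,Q)^2=\|y-P_Vy\|^2+(r-\|P_Vy\|)^2 .$$

*Proof.* The formula follows from Pythagoras' theorem. If the distance is less than $r$, then $P_Vy\neq0$ and $p=rP_Vy/\|P_Vy\|$ is the unique nearest point. For $q\in Q$,

$$\langle y-p,q-p\rangle=(r-\|P_Vy\|)\frac{\|q-p\|^2}{2r},$$

which gives (2.1). $\square$

**Lemma 2.2** ([2, Lemma 2.2]). *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^N$, $y\in\mathbb R^N$ and $0<a<1$, then $\mathbb P(\langle y,v\rangle>a\|y\|)\le e^{-Na^2/2}$.*

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. The trees form a closed subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$.

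**Lemma 2.3** ([8, Theorem 27.1]). *The set of trees that have an infinite branch is not Borel.*

In all our lower bounds, $H_1=H_2=H$, $A=I$, and $Q$ is a sphere as in Lemma 2.1. When $P_Vy=0$, we let $P_Qy$ be a fixed point of $Q$.

**Definition 2.2.** A *deterministic algorithm* receives a starting point $x_0$. At step $n=0,1,\dots$ it announces an approximation $x_n\in H$ and a query $y_n\in H$, and then receives $P_Cy_n$ and $P_Qy_n$. The announced points are arbitrary functions of $x_0$ and the earlier answers. In a *randomized algorithm* they are Borel functions of these data and of a uniformly distributed seed $\omega\in[0,1]$.

Memory and computation are unrestricted, and the announced points need not lie in the span of earlier answers.

## 3. Main Results

Throughout this section,

- $L=\|A\|$, $\delta(x)=\operatorname{dist}(Ax,Q)$ and $U(x)=\operatorname{dist}(x,\Omega)^2$;
- $\gamma=1-\kappa$.

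The convergence analysis uses two conditions.

- **(C1)** $C$ is closed and convex, and $Q$ is $r$-prox-regular.
- **(C2)** The bound (1.4) holds at some $\bar x\in\Omega$, with $R>0$ and $0<\kappa<1$.

**Algorithm 3.1.** *Choose $x_0\in C$, $\rho>0$ and a vector $v$ with $Av\ne0$. Set $\mu=\mu_0:=\|v\|^2/\|Av\|^2$. The algorithm runs in cycles.*

*A cycle starts at the current iterate, called $z_0$. Put $D=\delta(z_0)$. If $D=0$, all later iterates equal $z_0$. Otherwise set $\theta=1-\sqrt{D/\rho}$ and $z_{-1}=z_0$, and for $k=0,1,\dots$ compute*

$$\begin{cases}w_k=z_k+\theta(z_k-z_{k-1}),\\ z_{k+1}=P_C\big(w_k-\mu A^*(I-P_Q)Aw_k\big).\end{cases}$$

*The step is accepted if*

$$\mu\|A(z_{k+1}-w_k)\|^2\le\|z_{k+1}-w_k\|^2. \tag{3.1}$$

*An accepted step ends the cycle if $\delta(z_{k+1})\le D/4$. If (3.1) fails, reset $z_{k+1}=z_k$, halve $\mu$ and end the cycle.*

*The sequence $x_1,x_2,\dots$ lists the points $z_1,z_2,\dots$ of the successive cycles.*

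**Remark 3.1.** The algorithm needs none of $L$, $\kappa$, $r$. Put $K=\mu_0L^2\ge1$ and $J=\lceil\log_2K\rceil$. Test (3.1) can fail only if $\mu L^2>1$. Hence it fails at most $J$ times, and $1/2\le\mu L^2\le K$ throughout.

**Theorem 3.1.** *Assume (C1) and (C2). There is $\varepsilon>0$, depending only on $L,r,\rho,\kappa,K,R$, with the following property. If $x_0\in C$ and $\|x_0-\bar x\|\le\varepsilon$, then Algorithm 3.1 is well defined and converges strongly to some $x^*\in\Omega$, with $\|x_n-x^*\|=O(1/n)$. Moreover, for $n\ge1$,*

$$\delta(x_n)\le\frac{M^2}{n^2},\qquad \operatorname{dist}(x_n,\Omega)\le\frac{\sqrt{2r}\,M}{Ln},\qquad\text{where}\quad M=\frac{128(J+2)}{1-\kappa}\Big(\frac{4r}{\sqrt\rho}+3\sqrt\rho\Big).$$

*In particular, the choice $\rho=r$ gives*

$$\operatorname{dist}(x_n,\Omega)\le\frac{1300\,(J+2)\,r}{(1-\kappa)\,\|A\|\,n}. \tag{3.2}$$

*Proof.* Take $\varepsilon\le R$ so small that every $D\in(0,L\varepsilon]$ satisfies

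$$D\le\frac\rho4,\qquad 2\sqrt K\,D\le\frac{\gamma r}2,\qquad \frac{4K^{3/2}D}{r}\le\sqrt{\frac D\rho},\qquad KD\le\frac r{10}. \tag{3.3}$$

One more restriction on $\varepsilon$ is added in Step 5. Consider a cycle with $0<D\le L\varepsilon$, and put $\beta=1-\theta=\sqrt{D/\rho}$ and $\Delta_k=z_k-z_{k-1}$.

**Step 1: One accepted step.** Write $w=w_k$, $z^+=z_{k+1}$ and $d=\delta(w)$. Suppose that $d\le r/2$, and put $p=P_QAw$ and $e=Aw-p$. By (3.1),

$$\mu\delta(z^+)^2\le\mu\|Az^+-p\|^2\le\mu d^2+2\mu\langle e,A(z^+-w)\rangle+\|z^+-w\|^2.$$

For $u\in C$, the characterization of $P_C$ gives

$$2\mu\langle e,A(z^+-u)\rangle\le\|w-u\|^2-\|z^+-u\|^2-\|z^+-w\|^2.$$

Combining the two inequalities, we obtain

$$\mu\delta(z^+)^2+\|z^+-u\|^2\le\|w-u\|^2+\mu\big(2\langle e,Au-p\rangle-d^2\big)\qquad\forall u\in C. \tag{3.4}$$

**Step 2: Energy.** Let $E_k=\mu\delta(z_k)^2+\|\Delta_k\|^2$, so that $E_0=\mu D^2$. Suppose that $E_k\le E_0$. Then

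$$d\le\delta(z_k)+L\|\Delta_k\|\le2\sqrt K\,D\le\gamma r/2, \tag{3.5}$$

so the next step is defined. Put $q=P_QAz_k$ and $e'=Az_k-q$. Since $q-p=A(z_k-w)+(e-e')$, inequality (2.1) and $d\le r/2$ yield

$$\begin{aligned}2\langle e,Az_k-p\rangle-d^2&=\delta(z_k)^2-\|e-e'\|^2+2\langle e,q-p\rangle\\&\le\delta(z_k)^2-\|e-e'\|^2+\frac{2d}r\big(L^2\|z_k-w\|^2+\|e-e'\|^2\big)\\&\le\delta(z_k)^2+\frac{2dL^2}{r}\,\theta^2\|\Delta_k\|^2 .\end{aligned}$$

By (3.3) and (3.5), $2\mu dL^2/r\le\beta$. Also $\theta^2(1+\beta)\le1-\beta$. If the step is accepted, (3.4) with $u=z_k$ therefore gives

$$E_{k+1}\le E_k-\beta\|\Delta_k\|^2 .$$

By induction, (3.5) holds throughout the cycle. After $m$ accepted steps we have

$$\delta(z_k)\le D,\quad\|\Delta_k\|^2\le\mu D^2\quad(0\le k\le m),\qquad\sum_{k=0}^m\|\Delta_k\|^2\le\frac{\mu D^2}\beta. \tag{3.6}$$

**Step 3: Distance to $\Omega$.** Let $B$ be the closed ball with centre $\bar x$ and radius $R$. Suppose that the step is accepted and that $z_k,z^+\in B$. Set

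$$\lambda=\frac{L^2}{2(r-d)},\qquad\varphi(t)=t+\mu\lambda^2t^2 .$$

For $u\in\Omega$, inequalities (2.1) and (2.2) give

$$2\langle e,Au-p\rangle-d^2\le2d\lambda\|w-u\|^2-d^2\le\lambda^2\|w-u\|^4 .$$

Insert this in (3.4) and take the infimum over $u\in\Omega$:

$$\mu\delta(z^+)^2+U(z^+)\le\varphi(U(w)).$$

By (C2) and (3.5),

$$\lambda U(z^+)\le\frac{\kappa}{1-\gamma/2}\,\delta(z^+)\le\Big(1-\frac\gamma2\Big)\delta(z^+).$$

This is where $\kappa<1$ is essential. It follows that

$$\frac{\gamma\mu}2\,\delta(z^+)^2\le\varphi(U(w))-\varphi(U(z^+)).$$

In particular $U(z^+)\le U(w)$. Furthermore,

$$U(w)\le2U(z_k)+2\|\Delta_k\|^2\le\frac{4rD}{L^2}+2\mu D^2,$$

and $\lambda\le L^2/r$. Hence, on $[0,U(w)]$,

$$\varphi'\le1+\frac{8KD}r+\frac{4K^2D^2}{r^2}\le2 .$$

We conclude that

$$U(z_{k+1})\le U(w_k)-\frac{\gamma\mu}4\,\delta(z_{k+1})^2. \tag{3.7}$$

**Step 4: Length of a cycle.** Write $U_k=U(z_k)$. For every $u$,

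$$\|w_k-u\|^2=(1+\theta)\|z_k-u\|^2-\theta\|z_{k-1}-u\|^2+\theta(1+\theta)\|\Delta_k\|^2 .$$

Let $u\in\Omega$ run through a minimizing sequence for $\|z_k-u\|$. This gives

$$U(w_k)\le(1+\theta)U_k-\theta U_{k-1}+2\|\Delta_k\|^2,$$

without any convexity of $\Omega$. Together with (3.7),

$$\frac{\gamma\mu}4\,\delta(z_{k+1})^2\le(U_k-\theta U_{k-1})-(U_{k+1}-\theta U_k)+2\|\Delta_k\|^2. \tag{3.8}$$

Suppose that $m\ge1$ steps have been made without ending the cycle, and that $z_0,\dots,z_m\in B$. Then $\delta(z_k)>D/4$ for $k\le m$. From $\sqrt{U_{m-1}}\le\sqrt{U_m}+\|\Delta_m\|$ we get

$$\theta U_{m-1}\le U_m+\|\Delta_m\|^2/\beta .$$

Summing (3.8) over $0\le k<m$ and using (3.6), we find

$$\frac{\gamma\mu D^2}{64}\,m\le\beta U_0+\frac{3\mu D^2}\beta .$$

Since $U_0\le2rD/L^2$ and $\mu L^2\ge1/2$, this gives

$$m\le\frac{M_0}{\sqrt D},\qquad M_0:=\frac{64}\gamma\Big(\frac{4r}{\sqrt\rho}+3\sqrt\rho\Big).$$

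Counting the next step as well, the cycle has so far made at most $1+M_0/\sqrt D\le2M_0/\sqrt D$ steps. This also holds when $m=0$. By (3.6) and the Cauchy–Schwarz inequality, the total length of these steps is at most

$$c_1\sqrt D,\qquad c_1:=(2M_0\mu_0\sqrt\rho)^{1/2}.$$

**Step 5: Conclusion.** Let $D_0,D_1,\dots$ be the values of $D$ in the successive cycles. Then $D_0\le L\varepsilon$, and the $D_j$ are nonincreasing by (3.6). With at most $J$ exceptions, $D_{j+1}\le D_j/4$. Thus, whenever $D_j>0$,

$$\sum_{i\ge j}\sqrt{D_i}\le(J+2)\sqrt{D_j},\qquad\sum_{i\le j}\frac1{\sqrt{D_i}}\le\frac{J+2}{\sqrt{D_j}}. \tag{3.9}$$

We now require that $\varepsilon+c_1(J+2)\sqrt{L\varepsilon}\le R$. If $x_0,\dots,x_n\in B$, then Step 4 bounds the length of the path from $x_0$ to $x_{n+1}$ by $c_1(J+2)\sqrt{D_0}$. Hence $x_{n+1}\in B$. By induction all iterates lie in $B$, every cycle ends, and the whole path has finite length. So $x_n\to x^*$ for some $x^*\in C$.

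Let $x_n$ be produced in cycle $j$, with $D_j>0$. By Step 4 and (3.9),

$$n\le\frac{2M_0(J+2)}{\sqrt{D_j}}=\frac{M}{\sqrt{D_j}} .$$

Therefore $\delta(x_n)\le D_j\le M^2/n^2$ and $\|x_n-x^*\|\le c_1(J+2)M/n$. Both bounds are trivial once a cycle starts with $D=0$. It follows that $x^*\in\Omega$, and (C2) gives the bound on $\operatorname{dist}(x_n,\Omega)$. $\square$

**Corollary 3.1.** *Assume (C1), and suppose that $\operatorname{dist}(x,\Omega)\le c\,\delta(x)^\alpha$ for $x\in C$ near $\bar x\in\Omega$, where $\alpha>1/2$ and $c>0$. Then Algorithm 3.1 converges strongly to a solution from every $x_0\in C$ close enough to $\bar x$.*

*Proof.* We have $\delta(x)^{2\alpha-1}\to0$ as $x\to\bar x$, so (C2) holds for small $R$. $\square$

The next theorem shows that (3.2) is optimal up to an absolute factor. Note that for $A=I$ we have $J=0$, and each step of Algorithm 3.1 uses three queries.

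**Theorem 3.2.** *Let $H$ be infinite dimensional, $r,\varepsilon>0$ and $1/2\le\kappa<1$. For every deterministic algorithm there are a compact convex set $C$, an $r$-prox-regular set $Q$ and a point $x_0\in C$ such that $C\cap Q=\{\bar x\}$, $\|x_0-\bar x\|\le\varepsilon$, the bound (1.4) holds globally with $A=I$, and*

$$\liminf_{n\to\infty}\,n\|x_n-\bar x\|\ge\frac{r}{300(1-\kappa)} .$$

*Proof.* By scaling we may take $r=1$.

**Step 1: The sets.** Put $\nu=300\gamma$ and fix an integer $j_0\ge\max\{1,1/\varepsilon\}/\nu$. For $j\ge1$ define

$$\tau_j=\frac1{\nu^2(j+j_0)^2},\qquad m_j=\tau_j-\tau_{j+1}.$$

Then $\tau_1<\min\{1,\varepsilon^2\}$, the sequence $(m_j)$ decreases, and

$$m_j\ge\frac1{2\nu^2(j+j_0)^3}=\frac\nu2\,\tau_j^{3/2}. \tag{3.10}$$

Set $b_0=\sqrt{1-\tau_1}$ and $b_{2j-1}=b_{2j}=\sqrt{m_j/2}$. For an orthonormal sequence $(u_i)_{i\ge0}$, to be chosen in Step 3, let

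$$x_0=b_0u_0+b_1u_1,\qquad v_j=b_{2j}u_{2j}+b_{2j+1}u_{2j+1},\qquad\bar x=x_0+\sum_{j\ge1}v_j,$$

$$C=\Big\{\bar x-\sum_{j\ge1}\eta_jv_j:\ 0\le\eta_j\le1\Big\}.$$

Let $V$ be the closed span of $u_0$ and the vectors $u_{2j-1}+u_{2j}$, $j\ge1$, and let $Q$ be the unit sphere of $V$. Then $C$ is compact and convex, $\bar x\in C\cap Q$, and $\|x_0-\bar x\|^2\le\tau_1<\varepsilon^2$.

**Step 2: The error bound.** Take $x=\bar x-\sum\eta_jv_j\in C$ and put $\eta_0=0$. Define

$$S=\|x-\bar x\|^2=\sum_j\|v_j\|^2\eta_j^2,\qquad W=\sum_j\|v_j\|^2\eta_j(1-\eta_j),\qquad G=\sum_jm_j(\eta_j-\eta_{j-1})^2 .$$

Direct computation gives $1-\|x\|^2=S+2W$ and $4\|x-P_Vx\|^2=G$. Since $2(1-\|P_Vx\|)\ge1-\|x\|^2\ge0$, Lemma 2.1 yields

$$4\delta(x)^2\ge(S+2W)^2+G. \tag{3.11}$$

We claim that $S\le2\kappa\delta(x)$.

*Case 1: $W\ge S/2$.* Then (3.11) gives $S\le\delta(x)\le2\kappa\delta(x)$.

*Case 2: $W<S/2$.* Then some $\eta_j$ exceeds $1/2$. Let $k$ be the first such index. For $j<k$ we have $\eta_j^2\le\eta_j(1-\eta_j)$. Hence $S\le W+\tau_k$, and so $\tau_k\ge S/2$. For $j<k$ we also have $\|v_j\|^2=(m_j+m_{j+1})/2\ge m_k$. Since $0<S\le1$,

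$$\begin{aligned}\frac14<\eta_k^2&=\sum_{j=1}^k\big(2\eta_{j-1}(\eta_j-\eta_{j-1})+(\eta_j-\eta_{j-1})^2\big)\\&\le\sqrt S\sum_{j<k}\eta_j^2+\frac2{\sqrt S}\sum_{j\le k}(\eta_j-\eta_{j-1})^2\le\frac{SW+2G}{m_k\sqrt S}.\end{aligned}$$

With (3.10) this gives

$$4SW+G\ge\frac{m_k\sqrt S}8\ge\frac{\nu S^2}{32\sqrt2}\ge6\gamma S^2 .$$

For $\kappa\ge1/2$ we have $\kappa^{-2}\le1+6\gamma$. So (3.11) gives $4\delta(x)^2\ge S^2/\kappa^2$.

The claim is proved. It implies both $C\cap Q=\{\bar x\}$ and the global bound (1.4).

**Step 3: Choice of the $u_i$.** Fix $u_0,u_1$ in advance, and let $P_Qy=u_0$ when $P_Vy=0$. After the algorithm announces $x_n$ and $y_n$, choose $u_{n+2}$ orthogonal to the earlier $u_i$ and to all points announced so far.

In this way $y_n\perp u_i$ for all $i\ge n+2$. Both $P_C$ and $P_V$ act separately on blocks of at most two consecutive coordinates, and they send each zero block beyond the first two coordinates to zero. Therefore $P_Cy_n$ and $P_Qy_n$ are determined by $u_0,\dots,u_{n+2}$, and the construction can continue with correct answers.

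Since also $x_n\perp u_i$ for $i\ge n+2$,

$$\|x_n-\bar x\|^2\ge\sum_{i\ge n+2}b_i^2\ge\tau_{n+2}=\frac1{\nu^2(n+2+j_0)^2}.$$

The theorem follows. $\square$

## 4. Error bounds at and beyond the threshold

From now on $A=I$ and $Q$ is the unit sphere of $H$, so $r=1$. The nonconvex set is thus fully known to the algorithm. For $\|x\|\le1$ we have

$$1-\|x\|^2\le2\operatorname{dist}(x,Q). \tag{4.1}$$

To treat countably many starting points at once, we number their runs $i=0,1,\dots$ and interleave them along diagonals. Step $n$ of run $i$ then takes place at a time $t$ with $1\le t\le(i+n+1)^2$. If $H$ is separable, the starting points may form a dense set, so the results below also exclude local guarantees.

**Theorem 4.1.** *Let $H$ be infinite dimensional, $\mathcal S\subset H$ countable and $\varepsilon_n\to0$. For every deterministic algorithm there is a compact convex set $C$ such that $C\cap Q=\{\bar x\}$, the bound (1.4) holds globally with $\kappa=1$, and every run started in $\mathcal S$ satisfies*

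$$\|x_n-\bar x\|\ge\varepsilon_n\qquad\text{for all large } n.$$

*Proof.* We may assume that $(\varepsilon_n)$ is nonincreasing and lies in $(0,1)$. Choose $b_t\ge0$ with

$$\sum_{t\ge1}b_t^2=1,\qquad\sum_{t\ge(2n+1)^2}b_t^2\ge\varepsilon_n^2\quad\text{for all } n.$$

For an orthonormal sequence $(u_t)$, put

$$C=\Big\{\sum_t\xi_tu_t:\ 0\le\xi_t\le b_t\Big\},\qquad\bar x=\sum_tb_tu_t .$$

Since $(b_t-\xi_t)^2\le b_t^2-\xi_t^2$, we have $\|x-\bar x\|^2\le1-\|x\|^2$ on $C$. With (4.1), this proves the first two assertions.

At time $t$, after the announcement, choose $u_t$ orthogonal to the earlier $u_s$ and to all points announced so far in any run. The projection of the current query onto $C$ then involves only $u_1,\dots,u_{t-1}$, so it can be answered correctly.

If $x_n$ is announced in run $i\le n$, its time $t$ is at most $(2n+1)^2$. Hence $\|x_n-\bar x\|^2\ge\sum_{s\ge t}b_s^2\ge\varepsilon_n^2$. $\square$

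Near $\bar x$, this instance satisfies $\operatorname{dist}(x,\Omega)\le c\operatorname{dist}(x,Q)^\alpha$ on $C$ for every $\alpha<1/2$ and every $c>0$. So the exponent $1/2$ in Corollary 3.1 is sharp.

**Remark 4.1.** In separable spaces, any local Hölder error bound still permits convergence by exhaustive search. Project a dense sequence onto $C$ to obtain a dense list of candidates. Given $z_k\in C$ with a small residual $d_k=\operatorname{dist}(z_k,Q)>0$, search the list for a point $z_{k+1}$ with

$$d_{k+1}\le d_k^2,\qquad\|z_{k+1}-z_k\|\le1/\log(1/d_k),$$

and announce $z_k$ during the search. The search ends because $c\,d_k^\alpha<1/\log(1/d_k)$. The total displacement is at most $2/\log(1/d_0)$. So, from a start in $C$ close enough to $\bar x$, the sequence converges strongly to a solution.

Beyond the threshold, the difficulty persists in finite dimension and under randomization.

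**Theorem 4.2.** *Let $\kappa>1$, $a=(\kappa-1)/(\kappa+1)$, $0<\varepsilon<1$, $n\ge1$ and $H=\mathbb R^{N+1}$. For every randomized algorithm there are a compact convex set $C$ and a point $x_0\in C$ such that $C\cap Q=\{\bar x\}$, $\|x_0-\bar x\|=\varepsilon$, the bound (1.4) holds globally, and*

$$\mathbb P\Big(\|x_n-\bar x\|<\sqrt{1-a^2}\,\|x_0-\bar x\|\Big)\le(n+1)\,e^{-Na^2/2}.$$

*Proof.* Fix a unit vector $e_0$, and let $y'$ denote the component of $y$ in $e_0^\perp$. Put

$$x_0=\sqrt{1-\varepsilon^2}\,e_0,\qquad B=x_0+\{y\in e_0^\perp:\|y\|\le a\varepsilon\}.$$

For a unit vector $v\in e_0^\perp$, let $\bar x=x_0+\varepsilon v$ and $C_v=\operatorname{conv}(B\cup\{\bar x\})$. For $x\in B$,

$$\|x-\bar x\|^2\le(1+a)^2\varepsilon^2=\kappa(1-a^2)\varepsilon^2\le\kappa(1-\|x\|^2).$$

The inequality $\|x-\bar x\|^2\le\kappa(1-\|x\|^2)$ defines a convex set, and it holds at $\bar x$. So it holds on $C_v$. By (4.1), this gives (1.4) and $C_v\cap Q=\{\bar x\}$.

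Suppose that $\langle y',v\rangle\le a\|y'\|$, and let $p=P_By$. If $\|y'\|\le a\varepsilon$, then $\langle y-p,\bar x-p\rangle=0$. Otherwise

$$\langle y-p,\bar x-p\rangle=\Big(1-\frac{a\varepsilon}{\|y'\|}\Big)\,\varepsilon\,\big(\langle y',v\rangle-a\|y'\|\big)\le0 .$$

In both cases $P_{C_v}y=P_By$. Moreover,

$$\|y-\bar x\|^2\ge\|y'\|^2-2a\varepsilon\|y'\|+\varepsilon^2\ge(1-a^2)\varepsilon^2 .$$

Now run the algorithm with $B$ in place of $C$, and draw $v$ uniformly and independently. By Lemma 2.2, outside an event of probability at most $(n+1)e^{-Na^2/2}$, each of the points $y_0,\dots,y_{n-1},x_n$ satisfies $\langle y',v\rangle\le a\|y'\|$. In that case the run on $C_v$ produces the same $x_n$, and $\|x_n-\bar x\|\ge\sqrt{1-a^2}\,\varepsilon$. Averaging over $v$ shows that some fixed $v$ has the stated property. $\square$

## 5. The nonconvex problem without an error bound

For convex problems, regularization gives strong convergence with no error bound at all. This fails as soon as one of the sets is a sphere.

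**Theorem 5.1.** *Let $H$ be infinite dimensional and $\mathcal S\subset H$ countable. For every deterministic algorithm there is a bounded closed convex set $C$, with $0\notin C$ and $C\cap Q=\{\bar x\}$, such that no run started in $\mathcal S$ converges weakly to $\bar x$.*

*Proof.* Enlarging $\mathcal S$, we may assume that it is infinite. Fix a unit vector $e_0$ and mutually orthogonal closed infinite-dimensional subspaces $X_i\subset e_0^\perp$, one for each run. Choose $a_{i,k}>0$, $k\ge1$, with $\sum_{i,k}a_{i,k}^2=1/2$, and put $r_i^2=\sum_ka_{i,k}^2$.

A *leg* in $X_i$ is a finite or infinite orthonormal sequence $(v_1,v_2,\dots)$ in $X_i$. Its *nodes* are the finite sums $\sum_{k\le l}a_{i,k}v_k$, $l\ge0$. We shall grow a family of mutually orthogonal legs in each $X_i$. At every stage, let $C_i$ be the closed convex hull of their nodes, and let

$$C=\Big\{\frac{e_0}{\sqrt2}+\sum_ix^i:\ x^i\in C_i\Big\}.$$

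**Step 1: Construction.** Initially $X_i$ has a *main leg*, consisting of one vector $v^i$, and an empty *active side leg*.

When run $i$ announces $x_n$ and $y_n$, answer with the projection onto the current set $C$. Then choose a unit vector $v\in X_i$ orthogonal to all queries made so far and to all vectors already in legs.

- If $\langle x_n,v^i\rangle<a_{i,1}/2$, append $v$ to the main leg. Keep the active side leg but never extend it again, and start a new empty active side leg.
- Otherwise, append $v$ to the active side leg.

**Step 2: The answers remain correct.** The projection onto $C$ acts separately on each $X_i$. Let $y$ and $p$ be the $X_i$-components of an earlier query and its answer. A new node has the form $z+a_{i,k}v$, where $z$ is an existing node and $v\perp y-p$. By induction,

$$\langle y-p,z+a_{i,k}v-p\rangle=\langle y-p,z-p\rangle\le0 .$$

This inequality passes to the closed convex hull of all nodes. Hence every answer is the projection onto the final set $C$.

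**Step 3: The solution is unique.** If the first rule is used infinitely often in $X_i$, the main leg is infinite and all side legs are finite. Otherwise the main leg is finite and exactly one side leg is infinite. So $X_i$ contains exactly one infinite leg.

For a nonempty leg $\ell$ in $X_i$, let $P_\ell$ be the orthogonal projection onto its closed span, and let $s_\ell$ be the supremum of the norms of its nodes. Then $s_\ell\le r_i$, with equality only for the infinite leg. Every node satisfies

$$\sum_\ell\frac{\|P_\ell x\|}{s_\ell}\le1 .$$

The left side is convex and lower semicontinuous, so the inequality holds on $C_i$. Consequently $\|x\|\le\sum_\ell\|P_\ell x\|\le r_i$ on $C_i$, and $\|x\|=r_i$ forces $P_\ell x=0$ for every finite leg.

Along the infinite leg $(v_k)$, the coordinates of any $x\in C_i$ lie in $[0,a_{i,k}]$. So the only point of $C_i$ with norm $r_i$ is $\sum_ka_{i,k}v_k$. Since $\sum_ir_i^2=1/2$, the set $C\cap Q$ consists of exactly one point $\bar x$.

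**Step 4: No run converges to $\bar x$.** Consider run $i$. If its main leg is infinite, then $\langle\bar x,v^i\rangle=a_{i,1}$, while $\langle x_n,v^i\rangle<a_{i,1}/2$ infinitely often. If its main leg is finite, then $\langle\bar x,v^i\rangle=0$, while $\langle x_n,v^i\rangle\ge a_{i,1}/2$ for all large $n$. In neither case does $x_n$ converge weakly to $\bar x$. $\square$

**Theorem 5.2.** *Let $H$ be separable and infinite dimensional, and let $\mathcal S\subset H$ be countable. For every randomized algorithm there is a bounded closed convex set $C$ with $C\cap Q\ne\emptyset$ such that, from every start in $\mathcal S$, the probability of weak convergence to a point of $C\cap Q$ is zero.*

*Proof.* Index an orthonormal basis $(e_s)$ by the finite sequences $s$ of natural numbers. Write $|s|$ for the length of $s$, and put $a_k=2^{-(k+1)/2}$ for $k\ge0$. Let $z_s=\sum_ta_{|t|}e_t$, where $t$ runs over the initial segments of $s$. For a tree $\mathcal T$, let $C_{\mathcal T}$ be the closed convex hull of $\{z_s:s\in\mathcal T\}$.

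Every $x\in C_{\mathcal T}$ has the form $\sum_sa_{|s|}\lambda_se_s$, where

$$\lambda_\emptyset=1,\qquad\lambda_s\ge0,\qquad\lambda_s=0\ \ (s\notin\mathcal T),\qquad\sum_j\lambda_{(s,j)}\le\lambda_s .$$

Indeed, these conditions are closed and convex, and they hold for each $z_s$ with $s\in\mathcal T$. They imply $\sum_{|s|=k}\lambda_s\le1$ for every $k$. Hence $\|x\|=1$ forces one $\lambda_s$ to equal $1$ at each level, and these $s$ form an infinite branch of $\mathcal T$. Conversely, along an infinite branch the points $z_s$ converge to a unit vector. So $C_{\mathcal T}$ meets $Q$ exactly when $\mathcal T$ has an infinite branch.

Enumerate the finite sequences, beginning with the empty one. Then $P_{C_{\mathcal T}}y$ is the limit, as $m\to\infty$, of the projections of $y$ onto the convex hull of those $z_s$ for which $s\in\mathcal T$ is among the first $m$ sequences. Thus $(\mathcal T,y)\mapsto P_{C_{\mathcal T}}y$ is Borel. For a fixed start, each $x_n$ is therefore a Borel function of $(\mathcal T,\omega)$.

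Weak convergence to a point of $C_{\mathcal T}\cap Q$ is a Borel condition. It says that $(x_n)$ is bounded, that each coordinate converges, and that the limit $x$ satisfies $\|x\|=1$ and $P_{C_{\mathcal T}}x=x$.

By Fubini's theorem, the trees for which some start in $\mathcal S$ succeeds with positive probability form a Borel set. Each of them has an infinite branch. By Lemma 2.3, some tree with an infinite branch lies outside this set. Its set $C_{\mathcal T}$ has the required property. $\square$

**Corollary 5.1.** *Let $H$ be separable and infinite dimensional, let $A=I$, and let $g$ be either the indicator function of $Q$ or the polynomial $g(y)=(\|y\|^2-1)^2$. No deterministic method, even with full knowledge of $g$, converges locally and weakly on all uniquely solvable problems of either of the following classes:*

1. *problem (1.3) with $f$ proper, lower semicontinuous and convex, accessed through its proximal mappings;*
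2. *problem (1.3) with $f=0$ and the constraint $x^*\in F(T)$, where $T$ is nonexpansive and accessed through its values.*

*Proof.* Both functions $g$ are bounded below and prox-regular. Their sets of critical points are $Q$ and $Q\cup\{0\}$, respectively. In the first class take $f$ to be the indicator function of $C$, and in the second take $T=P_C$. The method then becomes an algorithm in the sense of Definition 2.2. Apply Theorem 5.1 with $\mathcal S$ dense. Since $0\notin C$, the only solution is $\bar x$, and the method fails from starts arbitrarily close to it. $\square$

The second class lies within the setting of [9, Theorem 5.1], whose step condition (C4) holds with $\rho_n=2$ when $f=0$. That theorem therefore needs a further hypothesis on the problem, whatever regularization or inertial rule is used.

## 6. An example

We close with an example that can be computed by hand.

**Example 6.1.** In $\mathbb R^2$, let $A=I$, let $Q$ be the unit circle and $\bar x\in Q$. Let $C$ be the disc with centre $(1-s)\bar x$ and radius $s\in(0,1)$. For $x\in C$ we have

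$$1-\|x\|^2\ge\frac{1-s}{s}\,\|x-\bar x\|^2,$$

with equality on the boundary. By (4.1), the bound (1.4) holds globally with $\kappa=s/(1-s)$.

Consider (1.2) with $\mu=1$, started on the boundary of $C$ near $\bar x$. Let $\alpha_n>0$ be the angle between $x_n$ and $\bar x$, seen from the centre of $C$. To leading order, the projection onto $Q$ moves $x_n$ by $s(1-s)\alpha_n^2/2$, in a direction that makes the angle $(1-s)\alpha_n$ with the normal of $C$. Hence

$$\alpha_{n+1}=\alpha_n-\tfrac12(1-s)^2\alpha_n^3+O(\alpha_n^5),\qquad\|x_n-\bar x\|\sim\frac{s}{(1-s)\sqrt n}.$$

For $s<1/2$, Theorem 3.1 gives $\|x_n-\bar x\|=O(1/n)$ for Algorithm 3.1. So inertia improves the order of convergence on this nonconvex problem.

For $s\ge1/2$ we have $\kappa\ge1$, yet (1.2) still converges here. The threshold describes what the error bound guarantees over the whole class, and individual problems beyond it may be easy.
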